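\documentclass{amsart}
\usepackage{amsmath,amssymb,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\numberwithin{equation}{section}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}

\title{Group Testing with Repeated Tests under Dilution Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Group testing asks for $d$ defectives among $n$ items to be found by testing pools. Under dilution noise, a test misses each defective in its pool independently with probability $q$, so repeated tests of one pool carry information on how many defectives it holds. Arpino, Grometto and Bandeira asked whether this can make dilution more informative than no noise at all. We show that dilution never reduces the number of tests, but that two tests per pool can already bring the number of pools below the noiseless counting bound. We then determine the number of pools needed when each is tested $r$ times. With $w=\log(1/q)$ and $L=\min\{d,rw,(\log r)/w\}\to\infty$, the threshold is $2d\log(n/d)/\log L$. A non-adaptive design with a polynomial-time decoder attains it, and every adaptive scheme fails below it. When $\log L=o(\sqrt{\log n})$, it is attained even if the defectives have different and unknown dilution probabilities.
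\end{abstract}

\maketitle

\section{Introduction}
In group testing, a set $\D$ of $d$ defective items is to be identified within a population of size $n$. A noiseless test reports whether a pool contains a defective, so about $\log_2\binom nd$ pools are necessary, and testing a pool again adds nothing. Under dilution noise, a pool with $Z$ defectives tests negative with probability $q^Z$, and repetition gives an estimate of $Z$. Laboratories use this effect in the most probable number method \cite{mccrady} and in digital PCR \cite{dpcr}, where one prepared sample is split into many small reactions. In such settings the number of distinct pools is a resource in its own right.

Arpino, Grometto and Bandeira \cite{agb} observed that repeated tests might make the dilution channel more informative than the noiseless one. They left open whether dilution is always a disadvantage, and what role it plays in sparse inference more broadly. We show that the answer depends on what is counted. Dilution never saves tests (Proposition \ref{prop:sim}). It does save pools, as soon as each pool may be tested twice (Theorem \ref{thm:two}).

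Our main result measures this saving. Let $d=\Theta(n^\theta)$, allow $r$ tests per pool, and put
\begin{equation}\label{eq:L}
w=\log\frac1q,\qquad L=L(r,q)=\min\Big\{d,\ rw,\ \frac{\log r}{w}\Big\}.
\end{equation}
Whenever $L\to\infty$, the critical number of pools is
\begin{equation}\label{eq:main}
m^*=(2+o(1))\,\frac{d\log(n/d)}{\log L}
\end{equation}
(Theorems \ref{thm:ach} and \ref{thm:conv}). The quantity $L$ is roughly the largest count that can be read from a pool: beyond $rw$ neighbouring counts are confused, and beyond $(\log r)/w$ all tests are positive. A random count with mean $L$ has about $\sqrt L$ typical values, which explains the factor $2$. For fixed $q$, a pool therefore yields $\frac12\log_2\log r$ bits to first order, until $L$ reaches $d$. The best noise level lies in the high dilution regime, at $1-q\approx\sqrt{(\log r)/r}$, where a pool yields $\frac14\log_2r$ bits. Neither adaptivity nor the use of several dilution levels improves on this.

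One might suspect that the gain rests on all defectives being diluted at exactly the same known rate, so that an integer count can be read off. We show that it does not. For $\log L=o(\sqrt{\log n})$, the same threshold is attained in polynomial time when each defective has its own unknown dilution probability in $[q^\kappa,q]$, for any constant $\kappa$.

\section{Related Work}
For one test per pool, Atia and Saligrama \cite{as} and Cheraghchi et al.\ \cite{chkv} gave achievability bounds under dilution. The dependence on $q$ was improved to $O(d\log n/(1-q))$ in \cite{agb}, using the $\mathtt{NCOMP}$ decoder and a noise-dependent Bernoulli design. Order-wise bounds for general monotone test functions appear in \cite{cjz}. Sharp thresholds are known without noise \cite{cghl}, and for particular designs under noise on the outcomes \cite{cs,spex} and in threshold group testing \cite{tgt}. In all of these models a pool yields at most one bit. Semi-quantitative tests with unequal loads are studied in \cite{nambiar}. We know of no earlier threshold for the number of pools under repeated tests.

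At the other extreme lies quantitative group testing, where a pool returns its exact count. The non-adaptive threshold there is $2d\log(n/d)/\log d$ \cite{djackov,fl}, which is \eqref{eq:main} at $L=d$. It is attained efficiently by an adaptive scheme in \cite{bshouty}, and up to a constant factor by a non-adaptive one in \cite{hkm}. Noisy counts are treated in \cite{lslm}, and the factor of two lost by the usual adaptive lower bound is discussed in \cite{martinsson}. These results do not cover our setting, where the measurement saturates, its precision depends on its value, and, for unequal dilution probabilities, it is not a count.

Our proofs borrow several ideas. Decoding layers of geometrically decreasing power comes from sparse superposition codes \cite{jb}, and the layering in Theorem \ref{thm:two} is a form of rate splitting \cite{ru} combined with separate decoding of items \cite{sc}. The median step is that of the count sketch \cite{ccf}, and the use of expansion to contain errors follows \cite{cghl}. The converse is in the spirit of dependence balance bounds for channels with feedback \cite{hw}, and ends with a standard change of measure \cite{vh}.

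\section{Problem Setup}
The defective set $\D$ is uniform among the subsets of $\{1,\dots,n\}$ of size $d=\Theta(n^\theta)$, for a fixed $\theta\in(0,1)$. Logarithms are natural unless a base is shown. We write
\[
H=d\log(n/d),\qquad\text{so that}\qquad H\le\log\binom nd=(1+o(1))H.
\]
A test of a pool $A$ at dilution level $q$ is negative with probability $q^{|A\cap\D|}$. Dilution is drawn afresh in each test, even if the pool has been tested before.

An \emph{$(m,r)$-scheme} performs at most $mr$ tests on at most $m$ distinct pools, and succeeds if it then outputs $\D$. It may be randomised and adaptive, and may distribute its tests unevenly. Our non-adaptive schemes fix all pools in advance and test each $r$ times. The critical number $m^*$ is the least $m$ for which some $(m,r)$-scheme succeeds with probability at least $1/2$. Both $r$ and $q$ may depend on $n$. We set $L(r,0)=0$, and note that \eqref{eq:L} implies
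\begin{equation}\label{eq:Lr}
L^2\le r\log r.
\end{equation}

In the model with \emph{unknown loads}, each $j\in\D$ has a load $x_j\in[1,\kappa]$ and is diluted with probability $q^{x_j}$. The tester knows $q$ and the constant $\kappa$, but not the loads. The usual model, with \emph{equal loads}, is the case $\kappa=1$. We put $x_j=0$ for $j\notin\D$, and write $v(A)=\sum_{j\in A}v_j$ for any vector $v$. A test of $A$ is then negative with probability $e^{-wx(A)}$. If a fraction $f$ of the $r$ tests of $A$ are negative, the \emph{reading} of $A$ is
\[
y=\min\{L,\ w^{-1}\log(1/f)\}.
\]
Lemma \ref{lem:read} in the Appendix shows that $y$ is close to $x(A)$ when $x(A)$ is not too large. We abbreviate ``with probability $1-o(1)$'' to w.h.p.

\section{Achievability Bounds}
We use a Bernoulli design whose inclusion probabilities vary from item to item. Fix $\eta\in(0,1/100)$ and let
\[
P=\frac{L^{1-2\eta}}d,\qquad B=\Big\lceil\frac{(1-4\eta)\log L}{\eta}\Big\rceil,\qquad m_0=\Big\lceil\frac{(2+30\eta)H}{\log L}\Big\rceil .
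\]
Each item $j$ receives an independent uniform \emph{layer} $\ell(j)\in\{1,\dots,B\}$. It joins each of the \emph{main pools} $A_1,\dots,A_{m_0}$ independently with probability $p_j=Pe^{-\eta\ell(j)}$. Let $M_{aj}$ indicate that $j\in A_a$, and let $y_a$ be the reading of $A_a$. A few auxiliary pools, also fixed in advance, are specified in the proof.

The decoder assigns each item a \emph{nominal load} $b_j\in[1,\kappa]$, and examines it at \emph{stage} $s(j)=\ell(j)-\lfloor2\eta^{-1}\log b_j\rfloor$. Thus
\begin{equation}\label{eq:power}
Pe^{-\eta s(j)}\le p_jb_j^2<Pe^{-\eta(s(j)-1)},
\end{equation}
and there are $B'=B+\lfloor2\eta^{-1}\log\kappa\rfloor=O(\log L)$ possible stages. Put
\[
V_s=\frac{dP}{B}\cdot\frac{e^{-\eta(s-2)}}{1-e^{-\eta}},\qquad \tau_j=\frac{m_0p_jb_j}{\sqrt{V_{s(j)}}},
\]
and let $\varphi_s$ truncate a real number to $[-V_s^{1/4},V_s^{1/4}]$. Like $\mathtt{NCOMP}$, Algorithm \ref{alg} compares a score for each item with a threshold. It also subtracts the items already found. The median step is defined in Lemma \ref{lem:median}.

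\begin{algorithm}
\caption{Layered threshold decoding}\label{alg}
\begin{algorithmic}[1]
\State $v\gets0$
\For{each stage $s$, in increasing order}
\State $e_a\gets y_a-v(A_a)$ for $a=1,\dots,m_0$
\State $\mu\gets$ the integer nearest to the average of the $e_a$
\For{each $j$ with $s(j)=s$}
\State $\sigma_j\gets\sum_a(M_{aj}-p_j)\,\varphi_s\big((e_a-\mu)/\sqrt{V_s}\big)$
\If{$\sigma_j\ge(1-\eta)\tau_j$} $v_j\gets b_j$
\EndIf
\EndFor
\State (Equal loads) Apply a median step to layer $s$, and round to $\{0,1\}$
\EndFor
\State (Unknown loads) Apply a median step to all items
\State Return $\{j:v_j>1/2\}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:ach}
Fix $\varepsilon>0$ and suppose that $L=L(r,q)\to\infty$. Assume either
\begin{enumerate}
\item[(i)] equal loads, or
\item[(ii)] unknown loads and $\log L=o(\sqrt{\log n})$.
\end{enumerate}
Then there is a randomised non-adaptive $(m,r)$-scheme with
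\[
m\le(2+\varepsilon)\frac{d\log(n/d)}{\log L}
\]
that succeeds w.h.p., uniformly over $\D$ and the loads. Given the readings, its decoder runs in time polynomial in $n$.
\end{theorem}

\begin{proof}
Take $\eta<\varepsilon/30$, and fix $\D$ and $x$. The running time is clear. We will use $o(H/\log L)$ auxiliary pools. All estimates below are for large $n$, and are uniform over items and stages. We have $P=o(1)$, $m_0=\Omega(d)$ and $L^\eta\le V_s=O(L^{1-2\eta})$. By \eqref{eq:power},
\begin{equation}\label{eq:Gamma}
\Gamma_j:=\frac{m_0p_jb_j^2}{2V_{s(j)}}\ge\frac{m_0B}{2d}e^{-2\eta}(1-e^{-\eta})\ge(1-7\eta)\frac{m_0\log L}{2d}\ge(1+6\eta)\log\frac nd .
\end{equation}

\medskip\noindent\textbf{Nominal loads:}
Let $\delta=L^{\eta/4}\sqrt{(\kappa+1)/L}$ and $G=\{j\in\D:|b_j-x_j|>\delta\}$. In case (i) we take $b_j=1$, so that $G$ is empty and stages are layers.

In case (ii), apply Lemma \ref{lem:median} to all items with $v=0$, $p=1/(20d)$ and $K=15\log L$, and let $b_j$ be the result truncated to $[1,\kappa]$. This uses $O(d\log L)=o(H/\log L)$ pools. A pool containing $j\in\D$ has no other defective with probability at least $0.95$. In that event Lemma \ref{lem:read} shows that its reading is within $\delta$ of $x_j$ with probability $1-o(1)$. Hence $\Prob[j\in G]\le L^{-5}$, and w.h.p.\ $|G|\le dL^{-4}$.

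The layers are independent of $b$. Given $b$, the defectives fall in any given stage independently, each with probability at most $1/B$. By \eqref{eq:bern}, w.h.p.\ every stage has at most $(1+o(1))d/B$ defectives. We condition on $b$ and on layers with these properties. The main pools and their readings remain i.i.d.

\medskip\noindent\textbf{Ideal residuals:}
Let $v^s_j=b_j$ if $j\in\D$ and $s(j)<s$, and let $v^s_j=0$ otherwise. This is the value of $v$ at the start of stage $s$ if no error has been made. Put $\mu_s=\sum_jp_j(x_j-v_j^s)$. We claim that
\begin{equation}\label{eq:var}
\sum_jp_j(x_j-v^s_j)^2\le(e^{-\eta}+o(1))V_s .
\end{equation}
The items of $G$ contribute at most $\kappa^2P|G|=o(1)$. The other defectives of earlier stages contribute at most $dP\delta^2=o(1)$. The remaining ones have $x_j\le(1+\delta)b_j$, so by \eqref{eq:power} they contribute at most
\[
(1+o(1))\frac dB\sum_{s'\ge s}Pe^{-\eta(s'-1)}=(1+o(1))e^{-\eta}V_s .
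\]

The number of defectives in a main pool has mean at most $L^{1-2\eta}$. By \eqref{eq:cher} and Lemma \ref{lem:read},
\begin{equation}\label{eq:acc}
\Prob\big[\,|y_a-x(A_a)|>2L^{-\eta/4}\big]\le\xi:=\exp(-L^{\eta/3}),
\end{equation}
and this also holds conditionally on any single entry $M_{aj}$. Since $y_a\le L$ and $\E\,x(A_a)^2=O(L^2)$, the Cauchy--Schwarz inequality gives $\E|y_a-x(A_a)|=o(1)$. The average of $x(A_a)-v^s(A_a)$ over $a$ has mean $\mu_s$ and variance at most $V_s/m_0=O(L^{-2\eta})$. Markov's and Chebyshev's inequalities now show that w.h.p.
\begin{equation}\label{eq:centre}
\Big|\frac1{m_0}\sum_a\big(y_a-v^s(A_a)\big)-\mu_s\Big|\le\frac12\qquad\text{for all stages }s.
\end{equation}

\medskip\noindent\textbf{False positives and false negatives:}
Fix $j\notin G$, and write $s=s(j)$, $V=V_s$, $\varphi=\varphi_s$. For an integer $\mu$ with $|\mu-\mu_s|\le2$, define the ideal score
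\[
\sigma_j(\mu)=\sum_a(M_{aj}-p_j)\varphi(R_a),\qquad R_a=\frac{y_a-v^s(A_a)-\mu}{\sqrt V}.
\]
Let $R_a^\circ=(x(A_a\setminus\{j\})-v^s(A_a)-\mu)/\sqrt V$. As $v^s_j=0$, this is independent of $M_{aj}$, and \eqref{eq:var} gives $\E(R_a^\circ)^2\le e^{-\eta}+o(1)$. By \eqref{eq:acc}, outside an event of conditional probability $\xi$ given $M_{aj}$,
\[
R_a=R_a^\circ+\frac{M_{aj}x_j+o(1)}{\sqrt V}.
\]
The function $\varphi$ is $1$-Lipschitz and bounded by $V^{1/4}$, and $V\xi=o(1)$. It follows that $\E[\varphi(R_a)^2\mid M_{aj}]\le1$ and
\[
\E[\varphi(R_a)\mid M_{aj}=i]=\E\,\varphi\big(R_a^\circ+ix_j/\sqrt V\big)+o(V^{-1/2}),\qquad i=0,1 .
\]
In particular each summand of $\sigma_j(\mu)$ has variance at most $p_j$.

If $j\notin\D$, then $R_a$ is independent of $M_{aj}$, so $\E\sigma_j(\mu)=0$. Suppose that $j\in\D$. The increment $\varphi(R_a^\circ+x_j/\sqrt V)-\varphi(R_a^\circ)$ is nonnegative. It equals $x_j/\sqrt V$ when $|R_a^\circ|\le V^{1/4}-1$, which has probability $1-o(1)$. Therefore
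\[
\E\sigma_j(\mu)\ge m_0p_j(1-p_j)\frac{x_j-o(1)}{\sqrt V}\ge(1-\eta/4)\tau_j .
\]
Since $V^{1/4}\tau_j=o(m_0p_j)$, inequality \eqref{eq:bern} bounds the probability of a deviation of $\lambda\tau_j$ from the mean in a given direction by $\exp(-(1-o(1))\lambda^2\Gamma_j)$, for fixed $\lambda\in(0,1)$. Taking $\lambda=1-2\eta$ and $\lambda=\eta/4$, and using \eqref{eq:Gamma}, we get
\begin{align*}
\Prob[\sigma_j(\mu)\ge(1-2\eta)\tau_j]&\le(d/n)^{1+\eta}&&\text{if }j\notin\D,\\
\Prob[\sigma_j(\mu)\le(1-\eta/2)\tau_j]&\le(d/n)^{\eta^2/16}&&\text{if }j\in\D\setminus G.
\end{align*}
Call $j$ \emph{doubtful} if the relevant event occurs for one of the at most five admissible $\mu$. With $c=(1-\theta)\eta^2/32$, the expected number of doubtful items is $O(dn^{-2c})$. So w.h.p.\ there are at most $dn^{-c}$ of them.

\medskip\noindent\textbf{Completion of case (i):}
Let $\beta=(\log L)^2$. The median step for each layer uses its own pools, with $p=\beta B/d$ and $K=6\log n$. These number at most $6d\log n/\beta+B=o(H/\log L)$ in total.

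Suppose that $v=v^s$ at the start of stage $s$. By \eqref{eq:centre} the value of $\mu$ is admissible, so only doubtful items are misclassified by their scores. Consider a median pool containing an item $j$ of this layer. The expected number of other misclassified items in it is at most $n^{-c}\beta B=o(1)$. The expected number of other defectives is at most $\beta B=o(L^{1-\eta})$. By Markov's inequality and Lemma \ref{lem:read}, the hypothesis of Lemma \ref{lem:median} holds with accuracy $1/4$. Each item is therefore rounded correctly, except with probability $n^{-2}$. By induction and a union bound, all layers are decoded exactly w.h.p.

\medskip\noindent\textbf{Completion of case (ii):}
Here a stage cannot be corrected before the next begins, so we show that errors do not spread. Let
\[
u=dL^{-3},\qquad \Delta=L\log n,\qquad t=L^{\eta/8}\log n .
\]
For a set $E$ of items, let $\partial E$ be the set of main pools that meet it. By \eqref{eq:cher}, w.h.p.\ no item lies in more than $\Delta$ main pools. We claim that w.h.p.
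\begin{equation}\label{eq:exp}
|E|\le u\ \Longrightarrow\ \#\{j\notin E: j\text{ lies in at least }t\text{ pools of }\partial E\}\le\frac u{2B'} .
\end{equation}
Fix $E$ and reveal the pools of its items. If $|\partial E|\le u\Delta$, then $P|\partial E|\le t/6$. By \eqref{eq:cher}, each $j\notin E$ then lies in at least $t$ pools of $\partial E$ with probability at most $2^{-t}$, independently. There are at most $n^{3u}$ choices of $E$ and of $\lceil u/(2B')\rceil$ further items. The claim follows because $n^{3u}2^{-tu/(2B')}=o(1)$.

Let $E_s$ consist of $G$, the doubtful items and the items misclassified before stage $s$. Initially $|E_s|\le dL^{-4}+dn^{-c}\le u/2$, since $L=n^{o(1)}$. Suppose that $|E_s|\le u$. At the start of stage $s$, the vector $v-v^s$ is supported on $E_s$ and has entries of size at most $\kappa$. It changes the average in \eqref{eq:centre} by at most $\kappa u\Delta/m_0=o(1)$, so $\mu$ is admissible. If an item $j\notin E_s$ of this stage lies in fewer than $t$ pools of $\partial E_s$, then
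\[
|\sigma_j-\sigma_j(\mu)|\le2V_s^{1/4}\big(t+p_j|\partial E_s|\big)\le4V_s^{1/4}t=o(\tau_j),
\]
because $\tau_j\ge(2/\kappa)\sqrt{V_s}\log(n/d)$ by \eqref{eq:Gamma} and $V_s\ge L^\eta$. Such an item is classified correctly. By \eqref{eq:exp}, each stage adds at most $u/(2B')$ items to $E_s$. Hence $|E_s|\le u$ throughout.

After the last stage, apart from at most $u$ exceptional items, we have $|v_j-x_j|\le\delta$ on $\D$ and $v_j=0$ off $\D$. The final median step uses $p=\beta/d$ and $K=6\log n$, and so $o(H/\log L)$ pools. With probability $1-o(1)$, a pool containing $j$ has no other exceptional item and at most $\beta^2$ other defectives. Since $\beta^2\delta=o(1)$, Lemmas \ref{lem:read} and \ref{lem:median} show that w.h.p.\ every $x_j$ is estimated to within $1/4$. The output is then $\D$.
\end{proof}

The rate attained is $(\frac12-o(1))\log_2L$ bits per pool, which is unbounded. We next show that the noiseless limit of one bit per pool is already exceeded at $r=2$.

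\begin{theorem}\label{thm:two}
For every sufficiently small fixed $q>0$ there are $\varepsilon,\theta_0>0$ with the following property. If $\theta<\theta_0$ and the loads are equal, then a non-adaptive $(m,2)$-scheme with $m\le(1-\varepsilon)\log_2\binom nd$ and a polynomial-time decoder succeeds w.h.p.
\end{theorem}

\begin{proof}
Let $\alpha=\log2$ and $Z\sim\Poi(\alpha)$. Given $Z$, let $F\sim\mathrm{Bin}(2,q^Z)$ be the number of negative tests, with law $W(\cdot\mid Z)$. Put $I=I(Z;F)$.

\medskip\noindent\textbf{Information per pool:}
The bit $U=\mathbf 1\{Z\ge1\}$ is uniform, and differs from $\mathbf 1\{F\ne2\}$ with probability at most $q^2$. By Fano's inequality, $I(U;F)=\log2-O(q^2\log(1/q))$. Given $U=1$, we have $Z=1$ with probability $\log2$, and $F=1$ with probability $2q\log2+O(q^2)$. Given $F=1$, we have $Z=1$ with probability $1-O(q)$. Write $I(Z;F\mid U=1)$ as the average divergence of the posterior from the prior, and keep only the term $F=1$. As $q\to0$, this gives
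\[
I=I(U;F)+\tfrac12I(Z;F\mid U=1)\ge\log2+(1-o(1))\,q\log2\cdot\log\frac1{\log2}.
\]
Fix $q$ small enough that $I>\log2$.

\medskip\noindent\textbf{Splitting the information:}
For $0\le t\le\alpha$, let $K\sim\Poi(t)$ and $W_t(f\mid k)=\E\,W(f\mid k+\Poi(\alpha-t))$. For $t<\alpha$, put
\[
\lambda_t(f,k)=\log\frac{W_t(f\mid k+1)}{W_t(f\mid k)},\qquad g(t)=\E\sum_fW_t(f\mid K+1)\lambda_t(f,K)>0 .
\]
We have $q^2\le W(f\mid z+1)/W(f\mid z)\le4$ for $z\ge1$, and $W_t(f\mid0)>0$. So $\lambda_t$ is bounded, locally uniformly in $t<\alpha$, and $g$ is continuous there.

Let $\Phi(t)=\E\sum_fW_t(f\mid K)\log W_t(f\mid K)$, so that $\Phi(\alpha)-\Phi(0)=I$. For bounded $h$ we have $\frac{d}{dt}\E h(K)=\E[h(K+1)-h(K)]$. In particular $\partial_tW_t(f\mid k)=W_t(f\mid k)-W_t(f\mid k+1)$. These two identities give $\Phi'=g$, and so $\int_0^\alpha g=I$. By Fatou's lemma we can fix $B$ such that
\[
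I':=\frac\alpha B\sum_{\ell=0}^{B-1}g_\ell>\log2,\qquad\text{where }g_\ell=g(\alpha\ell/B).
\]

\medskip\noindent\textbf{The scheme:}
Place each item in layer $\ell\in\{0,\dots,B-1\}$ with probability $\rho_\ell=g_\ell/\sum_ig_i$. W.h.p.\ layer $\ell$ has $(1+o(1))\rho_\ell d$ defectives, and we condition on such layers. Its items join each of $m=\lceil(1+3\eta)d\log n/I'\rceil$ pools with probability $p_\ell=\alpha/(B\rho_\ell d)$. Then $mp_\ell g_\ell=(1+3\eta+o(1))\log n$.

Decode the layers in order. For $j$ in layer $\ell$, let $t=\alpha\ell/B$, let $F_a$ count the negative tests of pool $a$, and let $K_a$ count its defectives from earlier layers. Declare $j$ defective if
\[
\sigma_j=\sum_aM_{aj}\lambda_t(F_a,K_a)\ge(1+\eta)\log n .
\]
The decoder knows $K_a$ until its first error, so it suffices to analyse these scores. The numbers of defectives other than $j$ that a pool receives from the earlier and the remaining layers converge in total variation to independent $\Poi(t)$ and $\Poi(\alpha-t)$ variables.

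If $j\notin\D$, then $\E e^{\lambda_t(F_a,K_a)}\to1$, so $\E e^{\sigma_j}=(1+o(p_\ell))^m=n^{o(1)}$. Thus $j$ is accepted with probability at most $n^{-1-\eta+o(1)}$. If $j\in\D$, then $\E\sigma_j=(1+3\eta+o(1))\log n$. By \eqref{eq:bern}, $j$ is rejected with probability at most $n^{-c'}$, where $c'>0$ does not depend on $\theta$. A union bound gives success w.h.p.\ when $\theta<c'$. Finally, $m/\log_2\binom nd$ tends to $(1+3\eta)\log2/((1-\theta)I')$, which is bounded away from $1$ from below for small $\eta$ and $\theta$.
\end{proof}

\section{Converse Bounds}
In this section the loads are equal, so the bounds also apply to unknown loads. We first record that dilution cannot save tests.

\begin{proposition}\label{prop:sim}
Let $0\le q'<q<1$. Any scheme with $N$ tests at level $q$ can be simulated with $N$ tests at level $q'$, with the same error probability. An i.i.d.\ Bernoulli design is simulated by an i.i.d.\ Bernoulli design.
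\end{proposition}

\begin{proof}
In each test, keep each item of the pool independently with probability $(1-q)/(1-q')$. A defective then takes effect with probability $1-q$, as required. Thinning preserves the Bernoulli form of a design. A decoder given only the thinned matrix can sample the original one from its conditional law, which does not depend on $\D$ or the outcomes.
\end{proof}

The simulation turns repeated tests into distinct pools, which is why it does not conflict with Theorem \ref{thm:two}. For the number of pools, we prove a strong converse in which the tester may also choose the dilution level of every test.

\begin{theorem}\label{thm:conv}
Fix $\varepsilon\in(0,1)$. Let $\mathcal Q\subseteq[0,1)$, possibly depending on $n$, and suppose that $L=\sup_{q\in\mathcal Q}L(r,q)\to\infty$. If
\[
m\le(2-\varepsilon)\frac{d\log(n/d)}{\log L},
\]
then every adaptive $(m,r)$-scheme that chooses the level of each test from $\mathcal Q$ succeeds with probability $o(1)$.
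\end{theorem}

\begin{proof}
Put $k=\lceil\log L\rceil$ and $S=kL$. Divide the successive tests of each pool into blocks of $kr$ tests. There are at most $m+m/k$ blocks. By adding blocks on the empty pool, we may assume that there are exactly
\[
m'=\big\lfloor(2-\varepsilon)(1+1/k)H/\log L\big\rfloor\ge H/k .
\]

\medskip\noindent\textbf{A more informative oracle:}
We replace each block by one query to the following oracle. It draws a known random cap $T$, independent of $\D$. If the pool has $Z\le T$ defectives, it returns $(\mathrm{exact},Z)$. Otherwise it returns $(\mathrm{noisy},Y)$, with $Y\sim\Poi(SZ)$.

If $L=d$, take $T=d$. The count is then always revealed, and the block can be simulated. If $L<d$, every available level satisfies $w\le w_0:=L/r$ or $w\ge w_1:=(\log r)/L$. For $i=1,\dots,kr$, take independent standard exponential variables $E_i$ and independent Poisson processes $\Pi_i$ of rate $Z$ on $[0,w_0]$. If the $i$th test of the block has $w\ge w_1$, declare it positive when $E_i<wZ$, with $\infty\cdot0=0$. Otherwise declare it positive when $\Pi_i$ has a point in $[0,w]$. Its level is chosen before $(E_i,\Pi_i)$ is used, so the outcomes have the correct law.

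Reveal the $E_i$, let $T=\lfloor\max_iE_i/w_1\rfloor$, and let $Y$ be the total number of points of the $\Pi_i$. The mean of $Y$ is $krw_0Z=SZ$. If $Z\le T$, the tester learns $Z$ and can simulate the block. If $Z>T$, all tests with $w\ge w_1$ are positive. The others can be simulated by scattering $Y$ points uniformly over the $kr$ intervals. By \eqref{eq:Lr} we have $k\le r$ and $r\to\infty$, so in both cases
\begin{equation}\label{eq:cap}
\E T\le3L ,
\end{equation}
using $\E\max_iE_i\le1+\log(kr)$ when $L<d$.

It now suffices to consider $m'$ adaptive queries $A_1,\dots,A_{m'}$, with counts $Z_t$, caps $T_t$ and answers $o_t$. Let $\omega$ collect the randomness of the scheme, of the simulation and of all the caps. It is independent of $\D$. Put $\mathcal F_t=\sigma(\omega,o_1,\dots,o_t)$, so that $A_t$ is $\mathcal F_{t-1}$-measurable.

\medskip\noindent\textbf{The answers are predictable on average:}
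Let $\pi_j(t)=\Prob[j\in\D\mid\mathcal F_t]$, a martingale started at $d/n$. We use the inequality $(\sqrt a-\sqrt b)^2\le a\log(a/b)-a+b$. By the martingale property the expected right-hand sides telescope, and
\[
\sum_t\E\Big(\sqrt{\pi_j(t)}-\sqrt{\pi_j(t-1)}\Big)^2\le\E\big[\pi_j(m')\log\pi_j(m')\big]+\frac dn\log\frac nd\le\frac dn\log\frac nd .
\]
Let $\mu_t=\E[Z_t\mid\mathcal F_{t-1}]$ and $\nu_t=\E[Z_t\mid\mathcal F_t]$. These are the sums over $j\in A_t$ of $\pi_j(t-1)$ and $\pi_j(t)$. The triangle inequality in $\ell^2$ therefore gives
\begin{equation}\label{eq:budget}
\sum_t\E(\sqrt{\nu_t}-\sqrt{\mu_t})^2\le H .
\end{equation}

Let $u_t=Z_t$ for an exact answer and $u_t=Y_t/S$ for a noisy one. In the latter case $Z_t\ge1$ and $(\sqrt{u_t}-\sqrt{Z_t})^2\le(u_t-Z_t)^2/Z_t$. Hence $\E(\sqrt{u_t}-\sqrt{Z_t})^2\le1/S\le1$. The map $z\mapsto(\sqrt{u_t}-\sqrt z)^2$ is convex and $u_t$ is $\mathcal F_t$-measurable, so Jensen's inequality gives $\E(\sqrt{u_t}-\sqrt{\nu_t})^2\le1$. With $G_t=|\sqrt{u_t}-\sqrt{\mu_t}|$, we conclude from \eqref{eq:budget} that
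\begin{equation}\label{eq:G}
\E\Big[\frac1{m'}\sum_tG_t^2\Big]\le2+\frac{2H}{m'}\le4k .
\end{equation}

\medskip\noindent\textbf{Change of measure:}
Given $\mathcal F_{t-1}$, assign the following weights to the possible answers:
\begin{align*}
Q_t(\mathrm{exact},z)&=\frac1{20\sqrt{1+T_t}\,\big(1+|\sqrt z-\sqrt{\mu_t}|\big)^2},&&0\le z\le T_t,\\
Q_t(\mathrm{noisy},y)&=\frac1{20\sqrt{S(1+y)}\,\big(1+|\sqrt{y/S}-\sqrt{\mu_t}|\big)^2},&&y\ge0 .
\end{align*}
At most $2\sqrt{T_t}+1\le3\sqrt{1+T_t}$ integers $z\le T_t$ have $\sqrt z$ in a given unit interval. The sum of $(1+y)^{-1/2}$ over those $y$ with $\sqrt{y/S}$ in a given unit interval is at most $1+2\sqrt S\le3\sqrt S$. So each of the two families has mass at most $\frac6{20}\sum_{i\ge1}i^{-2}<\frac12$, and $Q_t$ has mass at most $1$.

Let $W_t(\cdot\mid z)$ be the law of the $t$th answer when the count is $z$. By Stirling's formula, every Poisson law gives mass at most $(1+y)^{-1/2}$ to the point $y$. Thus
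\[
\frac{W_t(o_t\mid Z_t)}{Q_t(o_t)}\le40\sqrt{1+S+T_t}\,(1+G_t^2).
\]
Let $\Lambda$ be the product of these ratios over $t$. By \eqref{eq:cap}, \eqref{eq:G} and Markov's inequality, with probability at least $1-2/k$ the averages of $T_t$ and $G_t^2$ are at most $3kL$ and $4k^2$. On this event, concavity of the logarithm gives
\[
\log\Lambda\le m'\big(\tfrac12\log L+O(\log k)\big)\le(1-\varepsilon/4)H=:\gamma .
\]
Given $\omega$, each sequence of answers is decoded to a single set, whose prior probability is $\binom nd^{-1}$. Consequently
\[
\Prob[\text{success},\ \log\Lambda\le\gamma]\le\binom nd^{-1}e^\gamma\,\E\sum_{o_1,\dots,o_{m'}}\prod_tQ_t(o_t)\le e^{-\varepsilon H/4},
\]
where the sum runs over sequences of positive probability given $\omega$. The success probability is at most $2/k+e^{-\varepsilon H/4}=o(1)$.
\end{proof}

Theorems \ref{thm:ach} and \ref{thm:conv} together prove \eqref{eq:main}. For fixed $q\in(0,1)$ and $r\to\infty$, they give
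\[
m^*=(2+o(1))\,\frac{d\log(n/d)}{\min\{\log d,\ \log\log r\}} .
\]
If all levels are available, then $L=\min\{d,\sqrt{r\log r}\}$, attained at $w=\sqrt{(\log r)/r}$. In that case
\[
m^*=(1+o(1))\,d\log(n/d)\,\max\Big\{\frac2{\log d},\ \frac4{\log r}\Big\}.
\]

\section{Discussion}
Dilution is never an advantage per test, but with repeated tests it is an unbounded advantage per pool. The size of the advantage is governed by the single parameter $L$, and is not monotone in the noise level. With the best level, $d^{2+o(1)}$ tests per pool suffice to match quantitative group testing to first order, and no smaller power of $d$ does. At a fixed level the same performance needs $\exp(d^{1-o(1)})$ tests per pool. For fixed $q$ and any $r\to\infty$ that is at most polynomial in $n$, Theorem \ref{thm:ach}(ii) shows that ignorance of the individual dilution probabilities costs nothing at first order.

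Three questions are not settled here. We have not determined the leading constant for bounded $L$, where Theorem \ref{thm:two} gives only an upper bound. For unknown loads, our scheme spends $O(d\log L)$ pools on estimating them, and we do not know the threshold once this cost matters. Finally, Theorem \ref{thm:conv} assumes that the tester applies one dilution level to a whole pool in each test. It does not cover designs in which different volumes of different samples are mixed.

\section{Appendix}
We use two standard tail bounds. If $X$ is a sum of independent variables, each within $C$ of its mean, and the total variance is at most $\Sigma$, then Bernstein's inequality gives
\begin{equation}\label{eq:bern}
\Prob[X-\E X\ge z],\ \ \Prob[X-\E X\le-z]\ \le\ \exp\Big(-\frac{z^2}{2\Sigma+2Cz/3}\Big).
\end{equation}
If $X$ is a sum of independent indicators and $z\ge6\,\E X$, then
\begin{equation}\label{eq:cher}
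\Prob[X\ge z]\le2^{-z}.
\end{equation}

\begin{lemma}\label{lem:read}
Fix $\eta\in(0,1)$ and let $L=L(r,q)$ be sufficiently large. If a pool has load $X=x(A)\le L^{1-\eta}$, then its reading $y$ satisfies
\[
\Prob\Big[|y-X|>L^{\eta/4}\sqrt{(X+1)/L}\Big]\le2\exp(-L^{\eta/2}/30).
\]
\end{lemma}

\begin{proof}
Put $z=X+1\le2L^{1-\eta}$ and $t=L^{\eta/4}\sqrt{z/L}\le1$. The event requires the fraction of negative tests to fall below $e^{-w(X+t)}$ or, if $X>t$, to exceed $e^{-w(X-t)}$. By Chernoff's bound, each possibility has probability at most $e^{-r\KL}$. Here $\KL$ is the divergence, in one of the two orders, between Bernoulli laws with parameters $e^{-wa}$ and $e^{-w(a+t)}$, where $0\le a\le a+t\le z$. Divergence dominates squared Hellinger distance, so
\[
\KL\ge\Big(\sqrt{1-e^{-w(a+t)}}-\sqrt{1-e^{-wa}}\Big)^2\ge\frac{(wte^{-wz})^2}{4wz}=\frac{we^{-2wz}L^{\eta/2}}{4L}.
\]
It remains to show that $rwe^{-2wz}\ge L/e^2$. If $wz\le1$, this follows from $rw\ge L$. Otherwise $w>1/z$, while $w\le(\log r)/L$ gives $e^{-2wz}\ge r^{-4L^{-\eta}}$. By \eqref{eq:Lr},
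\[
rwe^{-2wz}\ge r^{1-o(1)}/z\ge L^{2-o(1)}/z\ge L .\qedhere
\]
\end{proof}

\begin{lemma}[Median step]\label{lem:median}
Let $J$ be a set of items and $v$ a vector. Independently of $v$, form $\lceil K/p\rceil$ new pools $A_a$, each containing each item of $J$ independently with probability $p$. For $j\in J$, let $v'_j$ be a median of the values $v_j+y_a-v(A_a)$ over the pools containing $j$, or $v_j$ if there are none. Suppose that, given $j\in A_a$, such a value is within $\delta$ of $x_j$ with probability at least $0.9$. Then $\Prob[|v'_j-x_j|>\delta]\le e^{-K/3}$.
\end{lemma}

\begin{proof}
Let $\zeta_a=0$ if $j\notin A_a$. Otherwise let $\zeta_a=1$ if the value is within $\delta$ of $x_j$, and $\zeta_a=-1$ if it is not. An error requires $\sum_a\zeta_a\le0$. The $\zeta_a$ are independent, and $\E e^{-\zeta_a}\le1-p+p(0.9/e+0.1e)\le e^{-p/3}$. Markov's inequality completes the proof.
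\end{proof}

\end{document}
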